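\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[unicode=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptionA}{A}
\newtheorem{assumptionB}{B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{The Joint Vanishing Discount and Viscosity Limit in Quadratic Mean Field Games of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

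\begin{abstract}
We study stationary monotone mean field games of controls on the torus, with quadratic Hamiltonians, as the discount rate $\lambda$ (which is also the rate at which players are replaced) and the viscosity $\nu$ tend to zero together. We impose three nondegeneracy conditions on the limiting ergodic game, none of which involves hyperbolicity. The normalized value function is then asymptotic to $U_{\nu\log(1/\lambda)}$, where $(U_s)_{0\le s\le\infty}$ is a continuous curve of weak KAM solutions given by a variational principle. The endpoint $U_0$ is a Kantorovich potential. The endpoint $U_\infty$ is the only solution whose barriers are equal in both directions across every cut of the Aubry set. In an explicit linear demand model the endpoints differ, so the two limits do not commute. For $C^4$ data, the three conditions hold for a generic potential in dimension at most three. Under a mild strictness assumption, they hold for a generic quadratic perturbation in every dimension.
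\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} describe equilibria among many small players. In a mean field game of controls (MFGC), each player's cost depends on the joint law $\mu$ of everyone's states and controls \cite{CL,GPV,Kob}. We consider the stationary system
\begin{equation}\label{eq:sys}
\begin{cases}
\rho+\lambda u-\nu\Delta u+H(x,Du,\mu)=0, & x\in\T^d,\\
\lambda m-\nu\Delta m-\dv(mD_pH(x,Du,\mu))=\lambda, & x\in\T^d,\\
\mu=(I,-D_pH(\cdot,Du,\mu))\# m,\\
m\ge0,\qquad \int m\,dx=1,\qquad \int u\,dx=0,
\end{cases}
\end{equation}
for the Hamiltonian-Lagrangian pair
\begin{equation}\label{eq:HL}
H=\psi(\mu)|p+\varphi(x,\mu)|^2+V(x,\mu),\qquad
L=\frac{|\alpha|^2}{4\psi(\mu)}+\alpha\cdot\varphi(x,\mu)-V(x,\mu).
\end{equation}
Players leave at rate $\lambda$ and are replaced at uniformly distributed positions. The constant $\rho$ is an unknown, and for $\lambda>0$ the value function is $u+\rho/\lambda$. A nonlocal coupling $f(x,m)$ can be absorbed into $V$.

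At $\lambda=\nu=0$ the Hamilton-Jacobi equation may have many solutions, and one asks which of them an approximation selects. For a single equation, the vanishing discount limit was found in \cite{DFIZ}, and the vanishing viscosity limit was found in \cite{AIPS} for hyperbolic Aubry sets with one preferred component. The joint limit was studied recently by Mitake, Ni, and Tran \cite{MNT} for nondegenerate wells and by Iturriaga and S\'anchez Morgado \cite{ISM} for hyperbolic periodic orbits. There the ratio $\nu/\lambda$ decides the outcome. When $\lambda\ll\nu$, these results again require a preferred component, and convergence can fail without one \cite[Theorem 1.4]{MNT}. For games, the first-order ergodic problem was connected with weak KAM theory in \cite{Car}, and vanishing discount problems at $\nu=0$ were treated in \cite{GMT,IMWX,Ter}.

Graber, Matter, and Rosengartner \cite[Section 3]{GMR} proved that solutions of \eqref{eq:sys} converge as $\lambda\to0$ with $\nu>0$ fixed, and also as $\nu\to0$ with $\lambda>0$ fixed, under monotonicity assumptions and for more general Hamiltonians. Their Figure 1 thus shows two sides of a square. We ask whether the other two sides exist and whether the square commutes. We know of no earlier work on this joint limit for a game. For generic games of the form \eqref{eq:HL}, in the sense of Theorem \ref{thm:generic}, we find that both sides exist and that they may end at different points. The deciding parameter is $\nu\log(1/\lambda)$, and the ratio $\nu/\lambda$ plays no role.

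\subsection{Notation \& Preliminaries}

Let $\T^d=\R^d/\mathbb Z^d$ with $d\ge1$, and write $|E|$ for Lebesgue measure. Let $\PP_R$ be the set of probability measures on $\T^d\times\R^d$ supported in $\{|\alpha|\le R\}$, with the weak-* topology. Put $\PP_c=\bigcup_R\PP_R$ and $\Lambda_2(\mu)^2=\int|\alpha|^2d\mu$. The \emph{marginal} of $\mu$ is its projection to $\T^d$. We abbreviate $L(\cdot,\cdot,\mu)$ to $L(\mu)$.

\begin{definition}
Let $(\lambda,\nu)\in[0,1)^2\setminus\{(0,0)\}$. For $\nu>0$, a solution $(u,\rho,m,\mu)$ of \eqref{eq:sys} has $u,m\in C^2$. For $\nu=0$, $u$ is a Lipschitz viscosity solution and $m\in L^1$ is a distributional solution. In both cases $\mu\in\PP_c$. We set
\[
s(\lambda,\nu)=\nu\log(1/\lambda)\in[0,\infty],
\]
so that $s=0$ when $\nu=0$ and $s=\infty$ when $\lambda=0$.
\end{definition}

With $b=-D_pH(x,Du,\mu)$, the Fokker-Planck equation reads
\begin{equation}\label{eq:weak}
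\int(\nu\Delta g+b\cdot Dg)\,m\,dx=\lambda\int g\,(m-1)\,dx
\end{equation}
for $g\in C^2$. If $\nu=0$, it holds for Lipschitz $g$ by mollification.

We use the following facts from weak KAM theory; see \cite{CI,Fat,FS1,FS2,Mat} and the summary in \cite[Section 2]{FFR}. Those references have the opposite sign for $\alpha$. Freeze $\mu$ in \eqref{eq:HL} and suppose that the coefficients are $C^2$. A measure $\eta\in\PP_c$ is \emph{closed} if $\int\alpha\cdot Dg\,d\eta=0$ for all $g\in C^1$.
\begin{itemize}
\item[(K1)] There is exactly one constant $\rho$ for which $\rho+H(x,Du)=0$ has viscosity solutions. We call these the \emph{critical constant} and the \emph{critical solutions}. The critical constant is the minimum of $\int L\,d\eta$ over closed measures, and the minimizers are the \emph{Mather measures}.
\item[(K2)] The Ma\~n\'e potential
\[
h(x,y)=\inf\Big\{\int_0^T(L(\gamma,\dot\gamma)-\rho)\,dt:\ T>0,\ \gamma(0)=x,\ \gamma(T)=y\Big\}
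\]
is Lipschitz, vanishes on the diagonal, and satisfies the triangle inequality. A \emph{subsolution} is a Lipschitz function $w$ with $\rho+H(x,Dw)\le0$ a.e. Equivalently, $w(x)-w(y)\le h(x,y)$ for all $x,y$.
\item[(K3)] The projected Aubry set $\A\subset\T^d$ is nonempty and compact. There is a $C^1$ subsolution $w_0$ with $\rho+H(x,Dw_0)<0$ outside $\A$. No subsolution satisfies $\rho+H(x,Dw)\le-\delta<0$ a.e. near a point of $\A$.
\item[(K4)] Every critical solution satisfies $u(x)=\min_{y\in\A}(h(x,y)+u(y))$. Conversely, the function $\min_{y\in S}(h(\cdot,y)+g(y))$ is a critical solution whenever $S\subset\A$ is nonempty and compact and $g$ is continuous.
\item[(K5)] All Mather measures are supported in the graph $\{(x,-D_pH(x,Dw_0(x))):x\in\A\}$. The relation $h(x,y)+h(y,x)=0$ divides $\A$ into \emph{static classes}. The marginal of an extreme (that is, ergodic) Mather measure is supported in one class, and every class supports such a marginal.
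\end{itemize}
By (K2), the difference $w$ of two subsolutions satisfies
\begin{equation}\label{eq:class}
|w(x)-w(y)|\le h(x,y)+h(y,x),
\end{equation}
so it is constant on each static class.

\begin{definition}
An \emph{ergodic equilibrium} is a measure $\mu\in\PP_c$ that is a Mather measure of $L(\mu)$.
\end{definition}

\subsection{Summary of Results}

Suppose that there is exactly one ergodic equilibrium $\mu_*$. Let $m_*$ be its marginal, let $\psi_*=\psi(\mu_*)$, and let $\rho_*$, $h$, $\A$, and the critical solutions be those of $L(\mu_*)$. When there are several static classes, $\mu_*$ does not determine the players' strategy away from $\A$.

\begin{definition}
A \emph{cut} is a set $S\subset\A$ such that $S$ and $S'=\A\setminus S$ are both nonempty and compact. For a critical solution $u$, let
\[
Q_u(x,y)=\psi_*\big(h(x,y)+u(y)-u(x)\big)\ge0 .
\]
The \emph{barrier} and the \emph{basin} of a cut are
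\[
B_u(S)=\min_{x\in S,\ y\in S'}Q_u(x,y),\qquad
\Omega_u(S)=\Big\{x\in\T^d:\ \min_{y\in S'}Q_u(x,y)>0\Big\}.
\]
For $s\in[0,\infty]$, we call $u$ \emph{$s$-balanced} if
\[
\min\{s,B_u(S)\}=\min\{s,B_u(S')\}\qquad\text{for every cut }S.
\]
\end{definition}

Our main result is Theorem \ref{thm:main}. Under A1--A3 and B1--B3 below, the functional
\[
J(v)=\int v\,dx-\int v\,dm_*
\]
has a unique maximizer $U_s$ among the $s$-balanced critical solutions with zero mean. This maximizer is continuous in $s$, and for every $r<\infty$,
\begin{equation}\label{eq:main}
\big\|u_{\lambda,\nu}-U_{s(\lambda,\nu)}\big\|_{W^{1,r}(\T^d)}\to0\qquad\text{as }(\lambda,\nu)\to(0,0).
\end{equation}
This covers every way of approaching the origin; see Figure \ref{fig}. In particular, all power laws $\lambda=\nu^a$ give the same limit $U_0$, which is a Kantorovich potential for transporting the birth distribution to $m_*$. Example \ref{ex:lanes} computes the whole curve in a model with $U_0\ne U_\infty$. Section \ref{sec:generic} shows that B1--B3 hold generically in low dimension and, under A4, in every dimension.

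\begin{figure}[htbp]
\centering
\begin{tikzpicture}[box/.style={draw,minimum width=1.5cm,minimum height=0.8cm},arr/.style={->,thick}]
\node[box] (A) at (0,3.6) {$u_{\lambda,\nu}$};
\node[box] (B) at (-4.5,1.9) {$u_{0,\nu}$};
\node[box] (C) at (4.5,1.9) {$u_{\lambda,0}$};
\node[box] (D) at (-4.5,0) {$U_\infty$};
\node[box] (E) at (0,0) {$U_s$};
\node[box] (F) at (4.5,0) {$U_0$};
\draw[arr] (A)--node[above left]{$\lambda\to0$}(B);
\draw[arr] (A)--node[above right]{$\nu\to0$}(C);
\draw[arr] (B)--node[left]{$\nu\to0$}(D);
\draw[arr] (C)--node[right]{$\lambda\to0$}(F);
\draw[arr] (A)--node[right]{$\lambda=e^{-s/\nu}$}(E);
\draw[dashed] (D)--(E)--(F);
\end{tikzpicture}
\caption{The two slanted arrows are studied in \cite{GMR}. The three vertical arrows are cases of \eqref{eq:main}.}
\label{fig}
\end{figure}

The result has a simple interpretation. The function $Q_u$ plays the role of the Freidlin-Wentzell quasipotential \cite{FW} of the optimal drift. A player lives for a time of order $1/\lambda=e^{s/\nu}$ and needs a time of order $e^{B/\nu}$ to diffuse over a barrier $B$. The interaction keeps a positive mass on both sides of every cut. A barrier lower than $s$ must therefore be matched by an equal barrier in the opposite direction. A barrier higher than $s$ retains almost all players born behind it. We prove these two statements in Section \ref{sec:barriers} by PDE arguments, and we show in Section \ref{sec:limit} that they determine $u$.

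Several ingredients have precedents. For finite weighted graphs, the existence and uniqueness of a potential that balances every cut is the max-balancing theorem of Schneider and Schneider \cite{SS}. Weak KAM solutions were related to Kantorovich duality in \cite{BB}, and to large deviations of invariant measures in \cite{GL}. Writing the density through a forward and a backward Hamilton-Jacobi equation, as in Lemma \ref{lem:density}, is a device used in \cite{Ana,Eva}. Barriers that adjust themselves to an exponential time scale occur for other nonlinear diffusions in \cite{FK,HNV}.

\subsection{Assumptions}

Fix $C_0\ge1$ and $k\in\{2,3,\dots,\infty\}$. The first three assumptions are in force throughout.

\begin{assumptionA}
$H$ and $L$ are given by \eqref{eq:HL} for $\mu\in\PP_c$. The map $\mu\mapsto(\psi(\mu),\varphi(\cdot,\mu),V(\cdot,\mu))$ is continuous from each $\PP_R$ to $\R\times C^k(\T^d;\R^d)\times C^k(\T^d)$.
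\end{assumptionA}
\begin{assumptionA}
$C_0^{-1}\le\psi\le C_0$ and $\|\varphi(\cdot,\mu)\|_\infty^2+\|V(\cdot,\mu)\|_\infty\le C_0(1+\Lambda_2(\mu)^2)$.
\end{assumptionA}
\begin{assumptionA}
$\int(L(\mu_1)-L(\mu_2))\,d(\mu_1-\mu_2)\ge0$ for all $\mu_1,\mu_2\in\PP_c$.
\end{assumptionA}

The next assumption is used only to prove genericity in arbitrary dimension.

\begin{assumptionA}
If equality holds in A3, then either $\mu_1$ and $\mu_2$ have the same marginal, or $L(\mu_1)-L(\mu_2)$ is constant.
\end{assumptionA}

The nondegeneracy conditions concern only the limiting game.

\begin{assumptionB}
There is exactly one ergodic equilibrium $\mu_*$.
\end{assumptionB}
\begin{assumptionB}
For any critical solutions $u,v$, the set $(u-v)(\A)\subset\R$ has empty interior.
\end{assumptionB}
\begin{assumptionB}
Every static class meets $\supp m_*$.
\end{assumptionB}

\begin{remark}\label{rem:two}
Let $\mu_1,\mu_2$ be ergodic equilibria. The numbers $\int L(\mu_1)\,d(\mu_1-\mu_2)$ and $\int L(\mu_2)\,d(\mu_2-\mu_1)$ are nonpositive, and their sum is nonnegative by A3. Both therefore vanish. Thus equality holds in A3, and $\mu_2$ is a Mather measure of $L(\mu_1)$. If the marginals agree, then $\mu_1=\mu_2$ by (K5). In particular, adding a strictly monotone coupling $f(x,m)$ to $L$ gives uniqueness.
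\end{remark}

\begin{remark}\label{rem:FFR}
By \eqref{eq:class}, B2 holds if $\A$ has zero one-dimensional Hausdorff measure for the pseudometric $h(x,y)+h(y,x)$. This is clear when there are finitely many static classes. By \cite[Theorem 1.1]{FFR}, it is always true when $d\le2$, and when $d=3$ and $k\ge4$.
\end{remark}

We will also perturb the game. Let $\X$ be the set of functions
\[
\ell(x,\alpha)=a|\alpha|^2+\alpha\cdot A(x)+P(x),\qquad |a|<\frac1{8C_0},\quad A,P\in C^k,
\]
with the topology of $\R\times C^k\times C^k$. It is a metrizable Baire space. For $\ell\in\X$, the Lagrangian $L+\ell$ satisfies A1--A3, with a constant in A2 that is locally bounded in $\ell$. It satisfies A4 if $L$ does. We write $E(\ell)$ for its set of ergodic equilibria.

\subsection{Motivating Examples}

\begin{example}\label{ex:lanes}
The following model is of the generalized linear demand type considered in \cite[Section 1.4]{GMR}, which goes back to \cite{CS}. Let $d=2$, $e=(0,1)$, $\kappa>0$, $\theta\in(0,1)$, and $\overline\alpha=\int\alpha\,d\mu$. Set
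\[
L(x,\alpha,\mu)=\tfrac12|\alpha-\cos(2\pi x_1)e|^2+\tfrac{\pi^2}2\sin^2(2\pi x_1)+\kappa\,\alpha\cdot(\overline\alpha-\theta e).
\]
Here $\psi=\frac12$, and the integral in A3 equals $\kappa|\overline\alpha_1-\overline\alpha_2|^2$. So A1--A4 hold.

Consider the two lanes $\Gamma^+=\{x_1=0\}$ and $\Gamma^-=\{x_1=\frac12\}$, and let $\mu^\pm$ be the uniform measure on $\Gamma^\pm\times\{\pm e\}$. When $\overline\alpha=\theta e$, the Lagrangian is nonnegative and vanishes exactly on these two circles. Its Mather measures are then the convex combinations of $\mu^\pm$. Hence
\[
\mu_*=\tfrac{1+\theta}2\mu^++\tfrac{1-\theta}2\mu^-
\]
is an ergodic equilibrium, with $\rho_*=0$. By Remark \ref{rem:two}, any other equilibrium has the same $\overline\alpha$, and so equals $\mu_*$.

We have $H(x,p,\mu_*)=\frac12|p|^2-\cos(2\pi x_1)p_2-\frac{\pi^2}2\sin^2(2\pi x_1)$. The zero function is a subsolution that is strict off the lanes, so $\A=\Gamma^+\cup\Gamma^-$. Also $h\ge0$, with equality between points of the same lane. The functions $\sin^2\pi x_1$ and $\cos^2\pi x_1$ are classical critical solutions. By (K4) and continuity, they equal $h(x,y)$ for $y\in\Gamma^+$ and for $y\in\Gamma^-$, respectively. Thus the lanes are the static classes, B1--B3 hold, and up to constants the critical solutions are
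\[
v_c=\min\{\sin^2\pi x_1,\ c+\cos^2\pi x_1\},\qquad |c|\le1 .
\]
Since $B_{v_c}(\Gamma^\pm)=(1\pm c)/2$, the solution $v_c$ is $s$-balanced exactly when $|c|\le(1-2s)_+$. Moreover,
\[
\frac{d}{dc}J(v_c)=\big|\{\cos2\pi x_1<-c\}\big|-\frac{1-\theta}2=\frac\theta2-\frac{\arcsin c}\pi .
\]
Therefore, for every $\kappa>0$,
\[
U_s=v_{c(s)}-\int v_{c(s)}\,dx,\qquad c(s)=\min\Big\{\sin\frac{\pi\theta}2,\ (1-2s)_+\Big\}.
\]
If $\nu\to0$ first, the region from which players head for $\Gamma^+$ has area $(1+\theta)/2$. If $\lambda\to0$ first, it has area $1/2$.
\end{example}

\begin{example}
An ordinary mean field game $H=\frac12|p|^2-f(x,m)$ satisfies A1--A4 and B1 if $f$ is strictly monotone and $m\mapsto f(\cdot,m)\in C^k$ is continuous. Here $h$ is symmetric and nonnegative. The critical solution $\min_{y\in\A}h(\cdot,y)$ vanishes on $\A$, so it is $\infty$-balanced. Under B2 and B3, Corollary \ref{cor:ends} identifies it with $U_\infty$, up to a constant.
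\end{example}

\section{A Priori Estimates and Compactness}

We begin with estimates that are uniform in both parameters.

\begin{lemma}\label{lem:log}
Let $\nu>0$ and let $\phi\in C^2(\T^d)$ be positive. Suppose that $|\nu^2\Delta\phi+\nu\beta\cdot D\phi|\le K\phi$ for a continuous vector field $\beta$ with $|\beta|\le K$. Then $\nu|D\phi|\le C\phi$, where $C$ depends only on $d$ and $K$.
\end{lemma}

\begin{proof}
Fix $x_0$. The function $\widetilde\phi(y)=\phi(x_0+\nu y)$ solves $\Delta\widetilde\phi+\widetilde\beta\cdot D\widetilde\phi+\widetilde c\,\widetilde\phi=0$ in $\R^d$, with $|\widetilde\beta|,|\widetilde c|\le K$. Harnack's inequality \cite[Theorem 8.20]{GT} gives $\widetilde\phi\le C\widetilde\phi(0)$ on the unit ball. The interior $W^{2,r}$ estimate \cite[Theorem 9.11]{GT} with $r>d$ then gives $|D\widetilde\phi(0)|\le C\widetilde\phi(0)$.
\end{proof}

\begin{lemma}\label{lem:apriori}
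There is $R=R(d,C_0)$ such that every solution of \eqref{eq:sys} satisfies
\[
|\rho|+\|u\|_{W^{1,\infty}}\le R,\qquad \mu\in\PP_R,\qquad \int L(\mu)\,d\mu=\rho,
\]
and every ergodic equilibrium lies in $\PP_R$. For $\lambda,\nu>0$, a solution exists.
\end{lemma}

\begin{proof}
Given $\widetilde\mu\in\PP_c$, let $(u,\rho,m,\mu)$ solve the frozen system, in which $H(\cdot,\cdot,\widetilde\mu)$ replaces $H(\cdot,\cdot,\mu)$ throughout \eqref{eq:sys}. As in \cite{GMR,Kob}, we compare with the zero control $\mu^0=dx\otimes\delta_0$.

\emph{Step 1.} We have $L(x,b,\widetilde\mu)=-b\cdot Du-H(x,Du,\widetilde\mu)=\rho+\lambda u-\nu\Delta u-b\cdot Du$. Taking $g=u$ in \eqref{eq:weak}, and then integrating the Hamilton-Jacobi equation, gives
\[
\int L(\widetilde\mu)\,d\mu=\rho=-\int H(x,Du,\widetilde\mu)\,dx\le\int L(\widetilde\mu)\,d\mu^0 .
\]
Suppose that $\widetilde\mu=\mu^0+t(\mu-\mu^0)$ for some $t\in(0,1]$. Then A3, applied to $\widetilde\mu$ and $\mu^0$, yields $\int L(\mu^0)\,d(\mu-\mu^0)\le0$. By A2, $\Lambda_2(\mu)^2\le K$ for some $K=K(C_0)>0$.

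\emph{Step 2.} Suppose that $\Lambda_2(\widetilde\mu)^2\le K$, so that the frozen coefficients are bounded. Evaluating the equation at the extrema of $u$ gives $|\rho+\lambda u|\le\|H(\cdot,0,\widetilde\mu)\|_\infty$. If $\nu=0$, the equation now bounds $Du$. If $\nu>0$, the function $\phi=e^{-\psi u/\nu}$ satisfies
\[
\nu^2\Delta\phi-2\psi\nu\,\varphi\cdot D\phi=-\psi\big(\rho+\lambda u+H(x,0,\widetilde\mu)\big)\phi,
\]
and Lemma \ref{lem:log} bounds $Du$. Since $\int u\,dx=0$, we obtain $|\rho|+\|u\|_{W^{1,\infty}}\le R$ and $\mu\in\PP_R$.

Steps 1 and 2 with $\widetilde\mu=\mu$ prove the estimates. An ergodic equilibrium also satisfies $\int L(\mu)\,d(\mu-\mu^0)\le0$, because $\mu^0$ is closed. So $\Lambda_2(\mu)^2\le K$, and its support is bounded by (K5) and the inequality $\rho+H(x,Dw_0,\mu)\le0$.

\emph{Step 3.} Let $\lambda,\nu>0$. The frozen system consists of a discounted viscous Hamilton-Jacobi equation and a linear equation. By standard elliptic theory it has a unique solution, which depends continuously on $\widetilde\mu\in\PP_R$. For $\eta\in\PP_R$, put
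\[
t=\frac{K}{\max\{K,\Lambda_2(\eta)^2\}},\qquad \widetilde\mu=\mu^0+t(\eta-\mu^0).
\]
By Step 2, the resulting map $\eta\mapsto\mu$ sends the compact convex set $\PP_R$ into itself. It has a fixed point by Schauder's theorem, and Step 1 shows that $t=1$ there.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\ell_n\to\ell$ in $\X$.
\begin{enumerate}
\item Let $(\lambda_n,\nu_n)\to(0,0)$, and let $(u_n,\rho_n,m_n,\mu_n)$ solve \eqref{eq:sys} for the Lagrangian $L+\ell_n$. Along a subsequence, $\mu_n\to\mu\in E(\ell)$, $\rho_n\to\rho$, and $u_n\to u$ in $W^{1,r}$ for all $r<\infty$. Here $\rho$ is the critical constant of $L(\mu)+\ell$, and $u$ is a critical solution. In particular, $E(\ell)\ne\emptyset$.
\item Every sequence $\mu_n\in E(\ell_n)$ has a subsequence converging to an element of $E(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:apriori}, we may assume that $\mu_n\to\mu$ in some $\PP_R$, that $\rho_n\to\rho$, and that $u_n\to u$ uniformly. The coefficients $\psi_n,\varphi_n,V_n$ of $L(\mu_n)+\ell_n$ converge in $C^2$. By stability of viscosity solutions, $u$ is a critical solution and $\rho$ is the critical constant. Passing to the limit in \eqref{eq:weak} shows that $\mu$ is closed. Since $\int(L(\mu)+\ell)\,d\mu=\lim\rho_n=\rho$, we have $\mu\in E(\ell)$.

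Integrating the equations gives $\psi_n\|Du_n+\varphi_n\|_2^2=-\rho_n-\int V_n\,dx$, and the same identity holds for $u$. The weak convergence of $Du_n$ in $L^2$ is therefore strong. The uniform bound gives convergence in every $L^r$.

For the second part, use Lemma \ref{lem:apriori} and pass to the limit in $\int(L(\mu_n)+\ell_n)\,d(\mu_n-\eta)\le0$ for each closed $\eta$.
\end{proof}

We will also need smooth strict subsolutions away from the Aubry set.

\begin{lemma}\label{lem:smooth}
In the setting of (K1)--(K5), let $v$ be a subsolution and let $K\subset\T^d\setminus\A$ be compact. Then $v$ is a uniform limit of smooth functions $w$ with $\rho+H(x,Dw)<0$ on $K$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$, convexity shows that $v_t=(1-t)v+tw_0$ satisfies
\[
\rho+H(x,Dv_t)\le t\big(\rho+H(x,Dw_0)\big)\quad\text{a.e.}
\]
The right side is continuous, and it is negative on $K$. By Jensen's inequality, mollifications of $v_t$ satisfy the same inequality up to an error that tends to zero uniformly.
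\end{proof}

\section{Barriers and Basins}\label{sec:barriers}

In this section we assume B1 and fix a convergent sequence as in Lemma \ref{lem:compact}(1), with
\[
\ell_n\to0,\qquad \mu_n\to\mu_*,\qquad u_n\to u,\qquad s_n=s(\lambda_n,\nu_n)\to s\in[0,\infty].
\]
Let $H_n(x,p)$ be $\rho_n$ plus the Hamiltonian of $L(\mu_n)+\ell_n$. Then $H_n\to H_*=\rho_*+H(\cdot,\cdot,\mu_*)$ locally uniformly, and
\begin{equation}\label{eq:HJn}
\nu_n\Delta u_n=\lambda_nu_n+H_n(x,Du_n).
\end{equation}
Write $b_n=-2\psi_n(Du_n+\varphi_n)$ for the optimal drift. Since $H_n$ is quadratic,
\begin{equation}\label{eq:quad}
\psi_n\big[H_n(x,Du_n+q/\psi_n)-H_n(x,Du_n)\big]=|q|^2-b_n\cdot q\qquad\text{for all }q\in\R^d.
\end{equation}
We first bound the density from below on the exponential scale.

\begin{lemma}\label{lem:density}
Assume B3, and suppose that $\nu_n>0$. Along a subsequence, $W_n=-\nu_n\log m_n$ converges uniformly to a function $W$ with
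\[
W(x)\le Q_u(y,x)\qquad\text{for all }x\in\T^d,\ y\in\A.
\]
\end{lemma}

\begin{proof}
The density solves
\begin{equation}\label{eq:FPn}
\nu_n^2\Delta m_n-\nu_nb_n\cdot Dm_n=\nu_n(\lambda_n+\dv b_n)m_n-\nu_n\lambda_n,
\end{equation}
and it is positive by the strong maximum principle. By \eqref{eq:HJn}, $\nu_n\dv b_n$ is uniformly bounded. At a minimum point of $m_n$, the left side of \eqref{eq:FPn} is nonnegative, so $\nu_n\lambda_n\le C\min m_n$. Lemma \ref{lem:log} therefore gives $|DW_n|\le C$. Each $W_n$ vanishes somewhere, since $\int m_n\,dx=1$. Hence a subsequence converges uniformly to some $W$.

The mass constraint gives $W\ge0$. Near a point where $W>0$, the densities tend to zero uniformly. Thus $W=0$ on $\supp m_*$.

In terms of $W_n$, equation \eqref{eq:FPn} reads
\[
|DW_n|^2+b_n\cdot DW_n=\nu_n\dv(DW_n+b_n)+\nu_n\lambda_n(1-1/m_n).
\]
Put $\widehat u_n=u_n-W_n/\psi_n$. By \eqref{eq:HJn} and \eqref{eq:quad} with $q=-DW_n$,
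\[
H_n(x,D\widehat u_n)\le\nu_n\dv\Big(Du_n+\frac{DW_n+b_n}{\psi_n}\Big)-\lambda_nu_n+\frac{\nu_n\lambda_n}{\psi_n}.
\]
The vector field in parentheses is bounded, so the right side tends to zero in distributions. By convexity and weak lower semicontinuity, $\widehat u=u-W/\psi_*$ is a subsolution. It follows from \eqref{eq:class} that $W$ is constant on static classes, and then from B3 that $W=0$ on $\A$. Finally, the inequality $\widehat u(y)-\widehat u(x)\le h(y,x)$ says that $W(x)-W(y)\le Q_u(y,x)$.
\end{proof}

The next lemma bounds the density from above near the edge of a basin. We read $e^{-c/\nu_n}$ as $0$ when $\nu_n=0$ and $c>0$.

\begin{lemma}\label{lem:flux}
Let $S$ be a cut with $B=B_u(S)>0$, let $\Phi=\min_{y\in S'}Q_u(\cdot,y)$, and let $0<\eps<B/8$. Fix a smooth $\zeta\ge0$ with integral one and $\{\zeta>0\}=(2\eps,4\eps)$, and set $G(t)=\int_{-\infty}^t\zeta$. Then there are constants $\delta,C>0$ and continuous functions $z$, $g_n$, and $\gamma_n\ge0$ such that
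\[
\|z-\Phi\|_\infty<\eps,\qquad g_n\to G(z)\ \text{ and }\ \gamma_n\to\zeta(z)\ \text{ uniformly},
\]
and for large $n$,
\begin{equation}\label{eq:flux}
\delta\int\gamma_nm_n\,dx\le\lambda_n\int g_n(m_n-1)\,dx+Ce^{-(B-7\eps)/\nu_n}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi=0$ on $S'$ and $\Phi\ge B$ on $S$. So the compact set $K=\{\eps\le\Phi\le B-\eps\}$ is disjoint from $\A$. By (K4),
\[
u+\Phi/\psi_*=\min_{y\in S'}\big(h(\cdot,y)+u(y)\big)
\]
is a critical solution. Lemma \ref{lem:smooth} gives a smooth $w$ such that $H_*(x,Dw)<0$ on $K$ and such that $z=\psi_*(w-u)$ satisfies $\|z-\Phi\|_\infty<\eps$. Put $z_n=\psi_n(w-u_n)$. Then $z_n\to z$ uniformly, and $Dz_n$ is bounded.

Let $\mathcal L_n=\nu_n\Delta+b_n\cdot D$. By \eqref{eq:HJn} and \eqref{eq:quad} with $q=Dz_n$,
\[
\mathcal L_nz_n=|Dz_n|^2+\psi_n\big(\nu_n\Delta w-\lambda_nu_n-H_n(x,Dw)\big).
\]
When $\nu_n=0$, this formula and those below hold a.e., without the second-order terms. Hence there is $\delta>0$ such that, for large $n$,
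\begin{equation}\label{eq:Lz}
\mathcal L_nz_n\ge|Dz_n|^2+\delta\qquad\text{on }K.
\end{equation}

Define
\[
q_n(t)=\int_0^\infty\zeta(t-\nu_n\tau)e^{-\tau}\,d\tau\ge0 .
\]
Then $q_n+\nu_nq_n'=\zeta$, and $q_n\to\zeta$ uniformly. Also $q_n(t)=0$ for $t\le2\eps$, and $q_n(t)\le Ce^{-(B-7\eps)/\nu_n}$ for $t\ge B-3\eps$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ for $t\le B-3\eps$ and to $0$ for $t\ge B-2\eps$. Set $G_n(t)=\int_{-\infty}^t\chi q_n$. The derivative $G_n'$ is nonnegative, is supported in $[2\eps,B-2\eps]$, and converges uniformly to $\zeta$. Furthermore,
\[
G_n'+\nu_nG_n''=\zeta+\nu_n\chi'q_n\ge-Ce^{-(B-7\eps)/\nu_n}.
\]

Let $g_n=G_n(z_n)$ and $\gamma_n=G_n'(z_n)$. For large $n$ we have $\|z_n-\Phi\|_\infty<\eps$, so $G_n'(z_n)$ and $G_n''(z_n)$ vanish outside $K$. Therefore \eqref{eq:Lz} gives, on all of $\T^d$,
\[
\mathcal L_ng_n=G_n'(z_n)\mathcal L_nz_n+\nu_nG_n''(z_n)|Dz_n|^2\ge\delta\gamma_n-Ce^{-(B-7\eps)/\nu_n}.
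\]
Taking $g=g_n$ in \eqref{eq:weak} proves \eqref{eq:flux}.
\end{proof}

Both properties of the limit come from \eqref{eq:flux}.

\begin{lemma}\label{lem:limit}
The limit $u$ satisfies
\begin{equation}\label{eq:mass}
m_*(S)\ge|\Omega_u(S)|\qquad\text{for every cut $S$ with }B_u(S)>s.
\end{equation}
If $s=0$ or B3 holds, then $u$ is $s$-balanced.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:flux}. Suppose first that $B>s$, and take $\eps$ so small that $B-7\eps>s$. For large $n$ we have $\lambda_n>0$, and $e^{-(B-7\eps)/\nu_n}=o(\lambda_n)$. Drop the left side of \eqref{eq:flux}, divide by $\lambda_n$, and let $n\to\infty$. This gives
\[
\int G(z)\,dm_*\ge\int G(z)\,dx .
\]
Now $0\le G\le1$, $G(z)=0$ on $S'$, and $G(z)=1$ on $\{\Phi\ge5\eps\}$. Since $m_*$ is supported in $\A$, we get $m_*(S)\ge|\{\Phi\ge5\eps\}|$. Letting $\eps\to0$ proves \eqref{eq:mass}.

Every critical solution is $0$-balanced, so assume now that $s>0$ and B3 holds. Then $\nu_n>0$ for large $n$, and we pass to the subsequence of Lemma \ref{lem:density}. By symmetry between $S$ and $S'$, it suffices to show that
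\begin{equation}\label{eq:half}
B_u(S')\ge\min\{s,B_u(S)\}
\end{equation}
for every cut. We may assume that $B=B_u(S)>0$.

Since $\lambda_n=e^{-s_n/\nu_n}$, inequality \eqref{eq:flux} implies
\[
\int\gamma_ne^{-W_n/\nu_n}\,dx\le Ce^{-\min\{s_n,B-7\eps\}/\nu_n}.
\]
Let $Z=\{z=3\eps\}$. Near any point of $Z$, the functions $\gamma_n$ are bounded below by a positive constant for large $n$. As $W_n\to W$ uniformly and $W$ is continuous, it follows that
\[
W\ge\min\{s,B-7\eps\}\qquad\text{on }Z.
\]
Let $y\in S'$ and $y_1\in S$. Since $z(y)<\eps$ and $z(y_1)>B-\eps$, every curve from $y$ to $y_1$ meets $Z$. Splitting the curve at such a point, and using $Q_u\ge0$ and Lemma \ref{lem:density}, we find
\[
Q_u(y,y_1)\ge\min_{x\in Z}\big(Q_u(y,x)+Q_u(x,y_1)\big)\ge\min_ZW\ge\min\{s,B-7\eps\}.
\]
Letting $\eps\to0$ proves \eqref{eq:half}.
\end{proof}

\section{The Joint Limit}\label{sec:limit}

We now show that the conclusions of Lemma \ref{lem:limit} leave only one possibility.

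\begin{lemma}\label{lem:compare}
Assume B1 and B2, and let $s\in[0,\infty]$. Let $u,v$ be $s$-balanced critical solutions, and suppose that $u$ satisfies \eqref{eq:mass}. If $u-v$ is not constant, then $s<\infty$ and $J(u)>J(v)$.
\end{lemma}

\begin{proof}
Put $w=u-v$, $t_-=\min_\A w$, and $t_+=\max_\A w$. By (K4), $t_-\le w\le t_+$ on $\T^d$, so $t_-<t_+$. By B2, the open set $O=(t_-,t_+)\setminus w(\A)$ is dense in $(t_-,t_+)$.

Fix $t\in O$. Then $S=\A\cap\{w<t\}$ is a cut, and $t'=\min_{S'}w>t$. From
\begin{equation}\label{eq:Qdiff}
Q_u(x,y)-Q_v(x,y)=\psi_*\big(w(y)-w(x)\big)
\end{equation}
we get $B_u(S)>B_v(S)$ and $B_u(S')<B_v(S')$. Since both solutions are $s$-balanced,
\begin{align*}
\min\{s,B_u(S)\}&\ge\min\{s,B_v(S)\}=\min\{s,B_v(S')\}\\
&\ge\min\{s,B_u(S')\}=\min\{s,B_u(S)\}.
\end{align*}
The first inequality is thus an equality, which forces $B_u(S)>B_v(S)\ge s$. In particular $s<\infty$, and \eqref{eq:mass} applies to $S$.

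If $x\notin\Omega_u(S)$, then $Q_u(x,y)=0$ for some $y\in S'$. By \eqref{eq:Qdiff} and $Q_v\ge0$, we have $w(x)\ge w(y)\ge t'$. Thus $\{w<t'\}\subset\Omega_u(S)$, and
\[
m_*(\{w<t\})=m_*(S)\ge|\{w<t'\}|>|\{w<t\}|.
\]
The last inequality is strict because $\T^d$ is connected, so the open set $\{t<w<t'\}$ is nonempty.

The function $F(t)=m_*(\{w<t\})-|\{w<t\}|$ is left-continuous and is positive on the dense open set $O$. It is therefore nonnegative on $(t_-,t_+)$, and
\[
J(u)-J(v)=\int_{t_-}^{t_+}F(t)\,dt>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume A1--A3 and B1--B3, and let $1\le r<\infty$.
\begin{enumerate}
\item For each $s\in[0,\infty]$, $J$ has exactly one maximizer $U_s$ among the $s$-balanced critical solutions with zero mean. The map $s\mapsto U_s$ is continuous from $[0,\infty]$ to $W^{1,r}(\T^d)$.
\item For any choice of solutions of \eqref{eq:sys}, as $(\lambda,\nu)\to(0,0)$ we have $\mu_{\lambda,\nu}\to\mu_*$, $\rho_{\lambda,\nu}\to\rho_*$, and
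\[
\big\|u_{\lambda,\nu}-U_{\nu\log(1/\lambda)}\big\|_{W^{1,r}(\T^d)}\to0 .
\]
Solutions with $\lambda=0$ or $\nu=0$ are included.
\end{enumerate}
If B3 is dropped, then $U_0$ is still well defined, and $u_{\lambda,\nu}\to U_0$ in $W^{1,r}$ whenever $(\lambda,\nu)\to(0,0)$ with $\nu\log(1/\lambda)\to0$.
\end{theorem}

\begin{proof}
Fix $s$. Consider any sequence of solutions for Lagrangians $L+\ell_n$ such that
\begin{equation}\label{eq:seq}
\ell_n\to0,\qquad(\lambda_n,\nu_n)\to(0,0),\qquad s(\lambda_n,\nu_n)\to s.
\end{equation}
Such sequences exist by Lemma \ref{lem:apriori}: take $\ell_n=0$, $\nu_n\downarrow0$, and $\lambda_n$ equal to $\nu_n$, $e^{-s/\nu_n}$, or $e^{-1/\nu_n^2}$, according as $s=0$, $0<s<\infty$, or $s=\infty$.

By Lemmas \ref{lem:compact} and \ref{lem:limit}, every subsequence has a further subsequence converging in $W^{1,r}$ to an $s$-balanced critical solution that has zero mean and satisfies \eqref{eq:mass}. By Lemma \ref{lem:compare}, this limit is the unique maximizer of $J$. So $U_s$ is well defined, and
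\begin{equation}\label{eq:conv}
u_n\to U_s\ \text{ in }W^{1,r}\quad\text{along every sequence satisfying \eqref{eq:seq}.}
\end{equation}
For $s=0$ this argument does not use B3, which proves the last assertion.

Let $\sigma_n\to s$ in $[0,\infty]$. By \eqref{eq:conv} for each $\sigma_n$, we can choose solutions satisfying \eqref{eq:seq} with $\|u_n-U_{\sigma_n}\|_{W^{1,r}}<1/n$. Then \eqref{eq:conv} gives $U_{\sigma_n}\to U_s$, which proves continuity. Part 2 follows from Lemma \ref{lem:compact}, \eqref{eq:conv}, continuity, and the compactness of $[0,\infty]$.
\end{proof}

In particular, the two iterated limits are given by
\[
\lim_{\lambda\to0}\limsup_{\nu\to0}\|u_{\lambda,\nu}-U_0\|_\infty=0,\qquad
\lim_{\nu\to0}\limsup_{\lambda\to0}\|u_{\lambda,\nu}-U_\infty\|_\infty=0 .
\]

\begin{corollary}\label{cor:ends}
Assume A1--A3 and B1--B3.
\begin{enumerate}
\item $U_0$ is a Kantorovich potential. That is, $J(U_0)=\min_\pi\int h\,d\pi$, where $\pi$ ranges over probability measures on $\T^d\times\T^d$ with marginals $dx$ and $m_*$, in that order.
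\item $U_\infty$ is the only $\infty$-balanced critical solution with zero mean, so it is determined by $H(\cdot,\cdot,\mu_*)$ alone. Moreover, $U_s=U_\infty$ for all $s\ge s_*$, where $s_*=\sup_SB_{U_\infty}(S)<\infty$ (and $s_*=0$ if there are no cuts).
\item $u_{\lambda,\nu}$ converges uniformly as $(\lambda,\nu)\to(0,0)$ if and only if $U_0=U_\infty$. If $U_0\neq U_\infty$, then convergence also fails for $L+\ell$, for every $\ell$ in a neighborhood of $0$ in $\X$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By (K2) and Kantorovich duality for a cost satisfying the triangle inequality \cite[Chapter 5]{Vil}, the minimum equals the supremum of $J$ over subsolutions. Given a subsolution $w$, the critical solution $\min_{y\in\A}(h(\cdot,y)+w(y))$ is at least $w$ everywhere and equals $w$ on $\A$. The supremum can therefore be taken over critical solutions.

(2) Uniqueness follows from Lemma \ref{lem:compare}, since \eqref{eq:mass} is vacuous for $s=\infty$. For $s\ge s_*$, the function $U_\infty$ is $s$-balanced and \eqref{eq:mass} is still vacuous for it. The same lemma gives $U_s=U_\infty$.

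(3) If $U_0=U_\infty$, this function is $s$-balanced for every $s$ and maximizes $J$ among all critical solutions. So $U_s=U_0$ for all $s$, and Theorem \ref{thm:main} gives convergence. Conversely, suppose that convergence holds for $L+\ell_n$, for some choice of solutions, where $\ell_n\to0$. Choose $\nu_n\to0$ so that the solutions of the $n$th game at $(\nu_n,\nu_n)$ and at $(e^{-1/\nu_n^2},\nu_n)$ differ by at most $1/n$. Then \eqref{eq:conv} gives $U_0=U_\infty$.
\end{proof}

\begin{remark}
Without interaction, B1 and (K5) force a single static class, and the curve $U_s$ is a point. For a single equation this is the generic case \cite{Man}. By Example \ref{ex:lanes} and Corollary \ref{cor:ends}, the failure of the joint limit in a game can instead survive every small perturbation in $\X$.
\end{remark}

\begin{remark}
Lemmas \ref{lem:density} and \ref{lem:flux} use \eqref{eq:quad} in opposite directions, so the proof of balance depends on $H$ being quadratic. We do not know what replaces $U_s$ for $s>0$ and a general convex Hamiltonian.
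\end{remark}

\section{Genericity of the Nondegeneracy Conditions}\label{sec:generic}

The first half of the next proof adapts Ma\~n\'e's argument for generic uniqueness of Mather measures \cite{Man}.

\begin{lemma}\label{lem:gen1}
Let $\mathcal Y$ be either $\X$ or its subspace $C^k(\T^d)$ of potentials. For $\ell$ in a residual subset of $\mathcal Y$, the Lagrangian $L+\ell$ satisfies B1 and B3.
\end{lemma}

\begin{proof}
For $g\in C^\infty(\T^d)$, let $I_g(\ell)=\{\int g\,d\mu:\mu\in E(\ell)\}$. By Lemma \ref{lem:compact}, this set is nonempty and compact, and it is upper semicontinuous in $\ell$. If $\mu_i\in E(\ell+t_ig)$, adding the two minimality inequalities and using A3 gives
\[
(t_1-t_2)\int g\,d(\mu_1-\mu_2)\le0 .
\]
So $I_g(\ell+tg)$ is a singleton for all but countably many $t$. The sets $\{\ell:\operatorname{diam}I_g(\ell)<1/j\}$ are thus open and dense. Intersect them over $j$ and over a countable family of $g$ that is dense in $C(\T^d)$. On the resulting residual set, all equilibria have the same marginal, and Remark \ref{rem:two} gives B1.

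Now take countably many smooth $g\ge0$ whose sets $\{g>0\}$ form a base for the topology of $\T^d$. Each set $F_g=\{\ell\in\mathcal Y:0\in I_g(\ell)\}$ is closed, so its boundary is nowhere dense. Let $\ell$ lie in none of these boundaries, with $E(\ell)=\{\mu\}$, and suppose that $\int g\,d\mu=0$. Then $\ell$ is interior to $F_g$. For some $t>0$ there is therefore $\mu'\in E(\ell-tg)$ with $\int g\,d\mu'=0$. For every closed $\eta$,
\[
\int(L(\mu')+\ell)\,d(\eta-\mu')\ge t\int g\,d\eta\ge0 .
\]
Hence $\mu'\in E(\ell)$, and so $\mu'=\mu$. The same inequality now gives $\int g\,d\eta=0$ for every Mather measure $\eta$ of $L(\mu)+\ell$. Consequently, the support of the marginal of $\mu$ contains that of every Mather measure. By (K5), it meets every static class.
\end{proof}

The second step below is a version of the semicontinuity of the Aubry set; compare \cite{Ber}.

\begin{lemma}\label{lem:gen2}
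Assume A4. For $\ell$ in a residual subset of $\X$, the property in B2 holds for $L(\mu)+\ell$, for every $\mu\in E(\ell)$.
\end{lemma}

\begin{proof}
Let $\omega(\ell)$ be the supremum of the lengths of intervals contained in $(u-v)(\A)$, over $\mu\in E(\ell)$ and critical solutions $u,v$ of $L(\mu)+\ell$. Let $\mathcal D$ be the set of $\ell$ such that $L(\mu)+\ell$ has finitely many static classes for every $\mu\in E(\ell)$. We show that $\mathcal D$ is dense, and that $\omega(\ell_n)\to0$ whenever $\ell_n\to\ell\in\mathcal D$. Each set $\{\omega<1/j\}$ then contains a dense open set, which proves the lemma.

\emph{Step 1.} Fix $\ell\in\X$ and $\mu\in E(\ell)$, and write $L_0=L(\mu)+\ell$. By the Krein-Milman theorem, $\mu$ can be approximated by finite convex combinations $\mu'$ of extreme Mather measures of $L_0$. Let $Z$ be the support of the marginal of $\mu'$. Choose a smooth $g\ge0$ that vanishes exactly on $Z$, and put
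\[
\ell'=\ell+L(\mu)-L(\mu')+g .
\]
By A1, $\ell'$ lies in any given neighborhood of $\ell$ if $\mu'$ is close to $\mu$ and $g$ is small.

We have $L(\mu')+\ell'=L_0+g$. This Lagrangian has the same critical constant as $L_0$, and its Mather measures are those of $L_0$ whose marginals are supported in $Z$. In particular, $\mu'\in E(\ell')$. A subsolution for $L_0$ is a subsolution for $L_0+g$ that is strict outside $Z$. By (K3), the new Aubry set lies in $Z$. The components of $\mu'$ are still extreme, so by (K5) there are finitely many static classes. Finally, Remark \ref{rem:two} and A4 show that $L(\mu'')-L(\mu')$ is constant for every $\mu''\in E(\ell')$. Thus $\ell'\in\mathcal D$.

\emph{Step 2.} Suppose that $\ell_n\to\ell\in\mathcal D$ and $\omega(\ell_n)\not\to0$. After passing to a subsequence, there are $\mu_n\in E(\ell_n)$, zero-mean critical solutions $u_n,v_n$ of $L(\mu_n)+\ell_n$, and a fixed open interval
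\[
I\subset(u_n-v_n)(\A_n)\qquad\text{for all }n,
\]
where $\A_n$ is the corresponding Aubry set. We may assume that $\mu_n\to\mu\in E(\ell)$, and that $u_n\to u$ and $v_n\to v$ uniformly. The limits are critical solutions of $L(\mu)+\ell$, whose Aubry set we call $\A$. Let $H_n\to H_\infty$ denote the Hamiltonians with their critical constants added.

Since $(u-v)(\A)$ is finite, there are $t\in I$ and $\eps>0$ such that $K=\{|u-v-t|\le2\eps\}$ is disjoint from $\A$. Lemma \ref{lem:smooth} gives a smooth $w$ with $\|w-v\|_\infty<\eps/2$ and $H_\infty(x,Dw)<0$ on $K$. Put $O_n=\{|u_n-w-t|<\eps\}$. For large $n$, we have $H_n(x,Dw)<0$ on $K$ and
\[
\{u_n-v_n=t\}\subset O_n\subset K .
\]
The Lipschitz function
\[
w_n=\max\big\{u_n-t-\eps,\ \min\{w,\ u_n-t+\eps\}\big\}
\]
equals $w$ on $O_n$, and $Dw_n=Du_n$ a.e. outside $O_n$. It is therefore a subsolution for $H_n$ that is strict on the open set $O_n$. By (K3), $\A_n\cap O_n=\emptyset$. Hence $t\notin(u_n-v_n)(\A_n)$, a contradiction.
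\end{proof}

\begin{theorem}\label{thm:generic}
Assume A1--A3.
\begin{enumerate}
\item If $d\le2$, or if $d=3$ and $k\ge4$, then $L+P$ satisfies B1--B3 for all $P$ in a residual subset of $C^k(\T^d)$.
\item If A4 holds, then in every dimension $L+\ell$ satisfies B1--B3 for all $\ell$ in a residual subset of $\X$.
\end{enumerate}
Theorem \ref{thm:main} and Corollary \ref{cor:ends} apply to all of these games.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:gen1} with Remark \ref{rem:FFR} for the first part, and with Lemma \ref{lem:gen2} for the second.
\end{proof}

\end{document}
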